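\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\sS}{\mathscr S}
\newcommand{\kc}{\mathsf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\dd}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
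\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[A short proof of the critical point representation]{A short proof of the critical point representation for non-convex multi-species spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
H.-B.~Chen proved that if the species proportions and the enriched free energy of a multi-species vector spin glass converge, then the limit free energy is a critical value of the Hamilton--Jacobi functional, whether or not the interaction is convex. We give a short proof of this theorem in the same generality. It uses neither ultrametricity nor synchronization, and it treats rational and irrational proportions alike. The main step is an integration by parts. It shows that, for an external field with $K$ non-degenerate levels and at differentiability points of the limit free energy, the overlap is asymptotically a function of the cascade up to a mean square error $O(1/K)$.
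\end{abstract}

\maketitle

\section{Introduction}

When the interaction of a mean-field spin glass is not convex, the Parisi formula can fail, but the limit free energy is still a critical value of an explicit functional. Assuming that the limit exists, Chen and Mourrat~\cite{CM} proved this for vector spins, and Chen~\cite[Theorem~1.2]{C} proved it for several species of vector spins with arbitrary limiting proportions. This paper gives a short and self-contained proof of the latter theorem.

The original proof has several layers. Models with rational proportions are rewritten as vector models, and to these one applies the cavity computation of~\cite{CM}. That computation rests on a perturbation of the Hamiltonian, Panchenko's ultrametricity theorem~\cite{Pultra}, and synchronization~\cite{Pmulti,Pvec}. A diagonal argument with cavities of growing size then reaches irrational proportions. One also needs a theorem on the differentiability of Lipschitz functions in infinite dimensions.

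We replace these layers by one elementary estimate, which we describe here for scalar spins. Take an external field with $K$ levels and follow one branch of the cascade. Let $m_j$ be the conditional mean of the configuration $\sigma$ given the levels up to $j$, and let $Y_j=\sigma\cdot m_j/N$. An integration by parts in the $j$-th partial sum of the field gives
\[
\Cov(Y_k,Y_j)=\Cov(Y_k,W_j)\qquad\text{for }k\neq j,
\]
where $W_j$ is affine in the field. At differentiability points of the limit free energy, $W_j$ concentrates by convexity, so $Y_j$ and $Y_{j+1}$ are asymptotically uncorrelated. For most $j$ they are also close, because $(m_j)$ is a bounded martingale. Two uncorrelated variables that are close to each other must both be nearly constant. The case $k=j$ of the same integration by parts transfers this to the overlap. A single interpolation then detaches one spin from the others. Since spins are added one at a time, the arithmetic nature of the proportions plays no role.

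The results that we quote are Gaussian integration by parts, the Gaussian Poincar\'e inequality, the recursion formula~\eqref{e.rpc} for finite cascades, and the classical theorems of Helly and Rademacher.

\subsection{Setting}

The model is that of~\cite{C}. We write it with block-diagonal matrices to avoid species indices.

\subsubsection{Matrices and paths}

Fix a finite set $\sS$ of species and integers $\kappa_s\ge1$, and let $D=\sum_s\kappa_s$. We view $\R^D$ as the direct sum of the spaces $\R^{\kappa_s}$ and identify $\prod_s\R^{\kappa_s\times\kappa_s}$ with the space $\cM$ of block-diagonal $D\times D$ matrices. For matrices of equal size, $a\cdot b$ is the entrywise inner product and $|a|=\sqrt{a\cdot a}$. For symmetric matrices, $a\le b$ means that $b-a$ is positive semi-definite.

A \emph{path} is a right-continuous map $q:[0,1)\to\cM$ with symmetric values such that $0\le q(r)\le q(r')$ for $r\le r'$. Let $\cQ$ be the set of paths and $\cQ_k=\cQ\cap L^k$ for $k\in\{1,2,\infty\}$. By Helly's theorem and dominated convergence, the paths bounded by a given constant form a compact subset of $L^2$. A path is \emph{uniformly increasing} if, for some $c>0$, we have $q(r')-q(r)\ge c(r'-r)\mathrm{Id}$ for all $r\le r'$.

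For $K\ge2$, a function $\pi:[0,1)\to\cM$ is \emph{$K$-step} if it takes a constant value $\pi_j$ on each interval $[j/K,(j+1)/K)$, $0\le j<K$. We set $\pi_{-1}=0$. Averaging $q\in\cQ_1$ over these intervals gives a $K$-step path $\bar q^K$. It converges to $q$ in $L^1$, and also in $L^2$ if $q\in\cQ_2$.

A function $f:\cQ_2\to\R$ is \emph{Gateaux differentiable} at $q$ if there is a unique $\partial_qf(q)\in L^2$ with symmetric values in $\cM$ such that $f(q+\eps\pi)=f(q)+\eps\la\pi,\partial_qf(q)\ra_{L^2}+o(\eps)$ as $\eps\downarrow0$, whenever $q+\eps\pi\in\cQ_2$ for small $\eps>0$.

\subsubsection{Spins and interaction}

For $s\in\sS$, let $\mu_s$ be a finite nonzero measure on $[-1,1]^{\kappa_s}\subset\R^D$. A \emph{size} is a vector $n=(n_s)_{s\in\sS}$ of nonnegative integers with total $N=\sum_sn_s\ge1$. We write $e_s$ for the size consisting of one spin of species $s$. A configuration is a $D\times N$ matrix $\sigma$ with $n_s$ columns assigned to species $s$. The reference measure $P_n$ is the product over the columns of the corresponding $\mu_s$. The overlap is
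\[
R=R(\sigma,\sigma')=N^{-1}\sigma\sigma'^{\T}\in\cM .
\]
Note that $|\sigma|^2\le DN$ and $|R|\le D$.

Let $H_n$ be a continuous centered Gaussian field with covariance $N\xi(R(\sigma,\sigma'))$. As in~\cite{C} and \cite[Section~1.5]{CM}, the function $\xi:\cM\to\R$ is an everywhere absolutely convergent series $\xi(a)=\sum_{k}\mathsf C^{(k)}\cdot a^{\otimes k}$ with positive semi-definite matrices $\mathsf C^{(k)}$. Set $\theta(a)=a\cdot\nabla\xi(a)-\xi(a)$. Since tensor products of positive semi-definite matrices are positive semi-definite,
\begin{equation}\label{e.mono}
0\le a\le b\quad\Longrightarrow\quad 0\le\nabla\xi(a)\le\nabla\xi(b)\quad\text{and}\quad\theta(0)\le\theta(a)\le\theta(b).
\end{equation}

\subsubsection{Cascade and free energy}

Consider the tree whose vertices at depth $j$ are the elements of $\N^j$, for $0\le j<K$. For leaves $\alpha$ and $\alpha'$, let $\alpha|j$ be the ancestor of $\alpha$ at depth $j$, and let $\alpha\wedge\alpha'\in\{0,\dots,K-1\}$ be the depth of their last common ancestor. Let $(\nu_\alpha)$ be the weights of the Ruelle probability cascade on the leaves with parameters $1/K,\dots,(K-1)/K$; see \cite[Section~2.3]{Pbook}. Attach to each vertex $\beta$ a standard Gaussian $D\times N$ matrix $z_\beta$. All these objects are independent of each other and of $H_n$.

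For $t\ge0$ and a $K$-step path $q$, put $A_j=\sqrt{2(q_j-q_{j-1})}$ and
\begin{gather*}
H^{t,q}_n(\sigma,\alpha)=\sqrt{2t}H_n(\sigma)-tN\xi(R(\sigma,\sigma))+\sum_{j=0}^{K-1}\Big(A_jz_{\alpha|j}\cdot\sigma-\tfrac12|A_j\sigma|^2\Big),\\
\bar F_n(t,q)=-\frac1N\,\E\log\sum_\alpha\nu_\alpha\int\exp\big(H_n^{t,q}(\sigma,\alpha)\big)\,\dd P_n(\sigma).
\end{gather*}
We denote by $\la\cdot\ra$ the average over independent replicas from the associated Gibbs measure. The free energy and the law of $R$ under $\E\la\cdot\ra$ extend by continuity to all $q\in\cQ_1$ (Proposition~\ref{p.reg}). In~\cite{C} they are defined with a continuous cascade, and $\bar F_n$ is written $\bar F_{N,\lambda_N}$ with $\lambda_N=n/N$. The two definitions agree, since they coincide on step paths and both are continuous in $q$; see \cite[Sections~3--5]{CM}.

\subsubsection{Functional and critical points}

Let $\psi_s=\bar F_{e_s}(0,\cdot)$ and, for a probability vector $\lambda$ on $\sS$, let $\psi_\lambda=\sum_s\lambda_s\psi_s$. These functions are Fr\'echet differentiable on $\cQ_2$ (Proposition~\ref{p.reg}). The Hamilton--Jacobi functional is
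\[
\cJ_{\lambda,t,q}(q',p)=\psi_\lambda(q')+\la p,q-q'\ra_{L^2}+t\int_0^1\xi(p).
\]
The pair $(q',p)$ is a \emph{critical point} if
\[
q'=q+t\nabla\xi(p)\qquad\text{and}\qquad p=\partial_q\psi_\lambda(q').
\]
Under the first of these relations,
\begin{equation}\label{e.J}
\cJ_{\lambda,t,q}(q',p)=\psi_\lambda(q')-t\int_0^1\theta(p).
\end{equation}

\subsection{Main results}

By a \emph{sequence with proportions $\lambda$} we mean a sequence of sizes along which $N$ strictly increases and $n/N\to\lambda$. It is \emph{full} if every $N\ge1$ occurs. The entries of $\lambda$ may be irrational or zero.

\begin{theorem}[Critical point representation]\label{t.rep}
Let $t\ge0$, and assume that $\bar F_n(t,\cdot)$ converges pointwise on $\cQ_2$ to some $f$ along a full sequence with proportions $\lambda$. Then, for every $q\in\cQ_2$, the functional $\cJ_{\lambda,t,q}$ has a critical point $(q',p)\in\cQ_2\times\cQ_\infty$ such that $f(q)=\cJ_{\lambda,t,q}(q',p)$.
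\end{theorem}

This is \cite[Theorem~1.2]{C}. Two companion results need only a little more work.

\begin{theorem}[Critical point identification]\label{t.id}
In Theorem~\ref{t.rep}, if $q$ is uniformly increasing and $f$ is Gateaux differentiable at $q$, then one can take $p=\partial_qf(q)$.
\end{theorem}

For the next statement, fix $t\ge0$. For $u\ge0$, let $\hat F_n(u,q)$ be the free energy obtained when $t\xi$ is replaced by $t\xi+u|\cdot|^2$, which is again a series of the admissible form.

\begin{theorem}[Law of the overlap]\label{t.overlap}
Assume that $\hat F_n$ converges pointwise on $[0,\infty)\times\cQ_2$ to some $\hat f$ along a sequence with proportions $\lambda$, not necessarily full. Let $\hat t>0$ and let $q\in\cQ_2$ be uniformly increasing. Suppose that $\hat f(\hat t,\cdot)$ is Gateaux differentiable at $q$, with derivative $p$, and that $\hat f(\cdot,q)$ is differentiable at $\hat t$. Then
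\[
p=\partial_q\psi_\lambda\big(q+t\nabla\xi(p)+2\hat tp\big).
\]
Moreover, along the sequence, the law of $R$ at $(\hat t,q)$ converges to that of $p(U)$, where $U$ is uniform on $[0,1)$.
\end{theorem}

The regular paths $\cQ^\sS_{\infty,\uparrow}(\kappa)$ of~\cite{C} are uniformly increasing, so Theorem~\ref{t.id} contains \cite[Theorem~1.3]{C}. Likewise, Theorem~\ref{t.overlap} gives \cite[Theorem~1.4]{C} for regular paths. The latter theorem is printed for all $q\in\cQ_2$, but it is deduced there from a proposition about regular paths, and we make no claim about the overlap at paths that are not uniformly increasing. We do not revisit the results of~\cite{C} on convex models.

\subsection{Related works}

The statements above are due to Chen and Mourrat~\cite{CM} and Chen~\cite{C}. So is the plan of running the Aizenman--Sims--Starr scheme~\cite{ASS} at differentiability points and concluding by density. Mourrat~\cite{M21,M23} introduced the idea that the overlap should concentrate conditionally on a cascade with many levels, and obtained such concentration from synchronization.

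The closest works in method prove conditional concentration without ultrametricity. The argument goes back to Aronow and Lopatto (see~\cite{AL}) and was developed in~\cite{Ho,BM,BCHIM}; a version for finite cascades is in~\cite{CCM}. One works on a single branch and conditions on the sampled configuration, which makes the law of the Gaussian variables log-concave. One then applies the Brascamp--Lieb inequality and removes the conditioning by a transitive symmetry. For general spins, this symmetry is obtained in~\cite{BCHIM} by prescribing the empirical measure, and returning to the original model requires a decomposition over empirical measures and an equivalence of ensembles. For Ising spins without a deterministic field, Engler and Ko~\cite{EK} deduce synchronization from the estimate of~\cite{BM}, and they point out that this frees the cavity method from perturbations.

From these works we borrow the use of one branch and the conditioning on the configuration. Our contribution is the observation that, at differentiability points, the decorrelation of neighboring levels replaces both the Brascamp--Lieb inequality and the symmetry. The resulting estimate has no rate in $N$, unlike theirs, but it applies directly to arbitrary $\mu_s$.

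The convergence assumed in Theorem~\ref{t.rep} is now known for vector spins~\cite{Ho} and for several species with positive limiting proportions~\cite{BCHIM}. Following~\cite{CIM,BM}, the paper~\cite{BCHIM} also identifies the limit as a minimum of Hopf formulas for constrained models. We neither use nor reprove these results.

Our other tools are classical. The tilted measure and Lemma~\ref{l.replicas} come from~\cite{Guerra,PT} and \cite[Chapter~14]{Tal}. The use of Gronwall's lemma in a cavity interpolation follows \cite[Chapter~1]{Tal}. Semi-concavity is obtained through square roots of the increments, as in~\cite{CM}. Lemma~\ref{l.W} follows the argument by which Panchenko~\cite{PGG} derives the Ghirlanda--Guerra identities~\cite{GG} from differentiability. Combined with Lemma~\ref{l.ibp}, it gives a weak relative of these identities.

\subsection{Outline of the paper}

Section~\ref{s.prelim} collects, with proofs, the standard facts on finite cascades that we need. Section~\ref{s.conc} proves the concentration of the overlap. Section~\ref{s.cavity} contains the cavity computation and the proofs of the three theorems.

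\section{Gaussian interpolation and the cascade recursion}\label{s.prelim}

In this section, we record an interpolation estimate, describe two replicas in terms of one branch, and deduce the regularity of the free energy.

We first normalize the model. Dividing each $\mu_s$ by its mass, or removing the constant term of $\xi$, changes $\lim\bar F_n$ and $\cJ_{\lambda,t,q}$ by the same constant and leaves the Gibbs measure unchanged. Also, $t$ enters only through $t\xi$. We therefore assume from now on that the $\mu_s$ are probability measures, that $\xi(0)=0$, and that $t=1$. We write $F_n(q)=\bar F_n(1,q)$. The letter $C$ denotes constants depending only on $\xi$ and $D$.

\subsection{Interpolation}

A \emph{system} consists of a probability measure $P$ on a compact Euclidean set $\cX$ and kernels $\kc=(\kc_0,\dots,\kc_{K-1})$ on $\cX$ with the following property. With $\kc_{-1}=0$, each $2(\kc_j-\kc_{j-1})$ is the covariance of a continuous centered Gaussian field $Z_j$. We place an independent copy $Z_\beta$ of $Z_j$ at each vertex $\beta$ of depth $j$, and set
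\[
\Phi(\kc)=-\E\log\sum_\alpha\nu_\alpha\int\exp\Big(\sum_{j=0}^{K-1}Z_{\alpha|j}(x)-\kc_{K-1}(x,x)\Big)\dd P(x).
\]
Our model is the system with $P=P_n$ and $\kc_j=N\xi(R)+Nq_j\cdot R$, for which $\Phi=NF_n(q)$.

\begin{lemma}[Gaussian interpolation]\label{l.interp}
Let $\kc$ and $\kc'$ be systems on the same $(\cX,P)$, and let $\la\cdot\ra_r$ be the Gibbs measure of $\kc^r=(1-r)\kc+r\kc'$. For replicas $(x^l,\alpha^l)$, put $\Gamma^{l,l'}=(\kc'-\kc)_{\alpha^l\wedge\alpha^{l'}}(x^l,x^{l'})$. For every bounded measurable $g=g(x^1,x^2,\alpha^1\wedge\alpha^2)$ and $r\in(0,1)$,
\begin{align}
\frac{\dd}{\dd r}\Phi(\kc^r)&=\E\la\Gamma^{1,2}\ra_r,\label{e.d1}\\
\frac{\dd}{\dd r}\E\la g\ra_r&=\E\big\la g\,(2\Gamma^{1,2}-4\Gamma^{1,3}-4\Gamma^{2,3}+6\Gamma^{3,4})\big\ra_r.\label{e.d2}
\end{align}
Consequently, with $\gamma=16\exp(16\|\Gamma^{1,2}\|_\infty)\,\E\la|\Gamma^{1,2}|\ra_0$,
\begin{equation}\label{e.stab}
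|\Phi(\kc')-\Phi(\kc)|\le\gamma\qquad\text{and}\qquad|\E\la g\ra_1-\E\la g\ra_0|\le\gamma\|g\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Realize $\kc^r$ by the fields $\sqrt{1-r}Z_\beta+\sqrt rZ'_\beta$, with $Z$ and $Z'$ independent. Gaussian integration by parts \cite[Section~1.2]{Pbook} gives \eqref{e.d1} and~\eqref{e.d2}; the diagonal terms $\Gamma^{l,l}$ cancel against the derivative of $-\kc^r_{K-1}(x,x)$. By \eqref{e.d2} with $g=|\Gamma^{1,2}|$ and Gronwall's lemma, $\E\la|\Gamma^{1,2}|\ra_r\le\gamma/16$ for all $r$. Integrating \eqref{e.d1} and~\eqref{e.d2} now gives~\eqref{e.stab}.
\end{proof}

\subsection{One branch}

Fix a system. Let $\omega_0,\dots,\omega_K$ be independent random variables such that $Z_j$ is a function of $\omega_j$ for $j<K$, and $\omega_K=x$ has law $P$. Define
\[
X_K=\sum_{j=0}^{K-1}Z_j(x)-\kc_{K-1}(x,x),\qquad X_{j-1}=\frac Kj\log\E_{\omega_j}\exp\Big(\frac jKX_j\Big)\quad(1\le j\le K),
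\]
where $\E_{\omega_j}$ integrates $\omega_j$ only. Place independent copies $\omega_\beta$ of $\omega_j$ at the vertices of depth $j$. The recursion formula \cite[Theorem~2.9]{Pbook}, applied conditionally on $\omega_0$, states that
\begin{equation}\label{e.rpc}
\E\log\sum_\alpha\nu_\alpha\int\exp X_K(\omega_{\alpha|0},\dots,\omega_{\alpha|K-1},x)\,\dd P(x)=\E X_0 .
\end{equation}
In particular, $\Phi(\kc)=-\E X_0$. The formula remains valid if the recursion is started from any measurable $X_K$ with $\E e^{|X_K|}<\infty$.

Let $\bP$ be the probability measure whose density with respect to the law of $(\omega_0,\dots,\omega_K)$ is
\begin{equation}\label{e.density}
\prod_{j=1}^K\exp\Big(\frac jK(X_j-X_{j-1})\Big)=\exp\Big(X_K-\frac1K\sum_{j=0}^{K-1}X_j\Big).
\end{equation}
Let $\cF_j$ be generated by $\omega_0,\dots,\omega_j$. Under $\bP$, the law of $\omega_0$ is unchanged, and the $j$-th factor in~\eqref{e.density} is the conditional density of $\omega_j$ given $\cF_{j-1}$. We write $\bE$ for the expectation under $\bP$, and $\bE_j=\bE[\,\cdot\,|\,\cF_j]$.

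\begin{lemma}[Varying the terminal value]\label{l.var}
Let $u=u(\omega_0,\dots,\omega_K)$ satisfy $\E e^{|X_K+u|}<\infty$, and let $(X^u_j)$ be the recursion started from $X_K+u$. Then
\begin{equation}\label{e.jensen}
X_0^u-X_0\ge K\log\bE_0e^{u/K}.
\end{equation}
If $u$ is bounded, then at $\eps=0$ we have $\partial_\eps X^{\eps u}_j=\bE_ju$ and
\begin{equation}\label{e.hess}
\partial_\eps^2X_j^{\eps u}=\sum_{k=j+1}^K\frac kK\,\bE_j(\bE_ku-\bE_{k-1}u)^2\ \ge\ \frac1K\,\bE_j(u-\bE_ju)^2.
\end{equation}
\end{lemma}

\begin{proof}
The differences $\Delta_j=X^u_j-X_j$ satisfy $\Delta_K=u$ and $\Delta_{j-1}=\frac Kj\log\bE_{j-1}e^{j\Delta_j/K}$. Jensen's inequality gives $e^{\Delta_{j-1}/K}\ge\bE_{j-1}e^{\Delta_j/K}$, and \eqref{e.jensen} follows. Now replace $u$ by $\eps u$ and differentiate the recursion at $\eps=0$:
\[
\Delta'_{j-1}=\bE_{j-1}\Delta_j',\qquad\Delta''_{j-1}=\bE_{j-1}\Delta''_j+\frac jK\,\bE_{j-1}(\Delta'_j-\Delta'_{j-1})^2 .
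\]
Induction gives both derivatives. The inequality in~\eqref{e.hess} follows from $k\ge1$ and the orthogonality of martingale increments.
\end{proof}

\begin{lemma}[Two replicas]\label{l.replicas}
Under $\E\la\cdot\ra$, the depth $\alpha\wedge\alpha'$ is uniform on $\{0,\dots,K-1\}$. Given $\alpha\wedge\alpha'=j$, the pair $(x,x')$ is distributed as two copies of $x$ under $\bP$ that share $\omega_0,\dots,\omega_j$ and are conditionally independent given $\cF_j$.
\end{lemma}

\begin{proof}
Let $u=u(x)$ be bounded and measurable. Adjoin to $\omega_j$ an independent uniform sign $\chi$, add $\eps\chi u(x)$ to $X_K$, and differentiate \eqref{e.rpc} twice at $\eps=0$. The signs at distinct vertices are independent of each other and of the unperturbed Gibbs measure. Setting $a_k=\bE(\bE_k[\chi u])^2=\mathbf 1_{k\ge j}\,\bE(\bE_ku)^2$, we get from~\eqref{e.hess} that
\[
\E\la u(x)^2\ra-\E\la u(x)u(x')\mathbf 1_{\alpha\wedge\alpha'\ge j}\ra=\sum_{k=1}^K\frac kK(a_k-a_{k-1})=\bE u^2-\frac1K\sum_{k=j}^{K-1}\bE(\bE_ku)^2.
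\]
Differentiating \eqref{e.rpc} once in the direction $u^2$ shows that $\E\la u(x)^2\ra=\bE u^2$. Taking differences in $j$ therefore gives
\[
\E\la u(x)u(x')\mathbf 1_{\alpha\wedge\alpha'=j}\ra=K^{-1}\bE(\bE_ju)^2 .
\]
By polarization, this identity determines the joint law of $(x,x',\alpha\wedge\alpha')$.
\end{proof}

The \emph{product} of two systems is obtained by taking the product of the reference measures and adding the kernels.

\begin{corollary}[Products]\label{c.prod}
The value of $\Phi$ for a product is the sum of its values for the factors. For each factor, the joint law under $\E\la\cdot\ra$ of its two replicas and $\alpha\wedge\alpha'$ is the same in the product as in that factor alone.
\end{corollary}

\begin{proof}
Take $\omega_j$ to be the pair of the corresponding variables of the factors. The $X_j$ then add up, and $\bP$ is a product measure. Apply \eqref{e.rpc} and Lemma~\ref{l.replicas}.
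\end{proof}

\subsection{Regularity}

We return to our model at a $K$-step path $q$. Let $m_j=\bE_j\sigma$, and let $\partial_qF_n(q)$ be the $K$-step function with values
\begin{equation}\label{e.grad}
(\partial_qF_n(q))_j=N^{-1}\bE\,m_jm_j^\T=\E\la R\mid\alpha\wedge\alpha'=j\ra .
\end{equation}
The conditioning is under $\E\la\cdot\ra$, and the second equality is Lemma~\ref{l.replicas}. Since $(m_j)$ is a martingale, $\partial_qF_n(q)$ is a path. It is bounded by $D$.

If we replace $K$ by a multiple of $K$, the new levels carry no randomness and the old ones keep their exponents. Hence $F_n(q)$, $\partial_qF_n(q)$ and the law of $R$ do not change. Any two step paths can thus be compared on a common grid.

\begin{proposition}[Regularity of the free energy]\label{p.reg}
For step paths $q$ and $q'$,
\[
|F_n(q)-F_n(q')|\le D|q-q'|_{L^1},\qquad|\partial_qF_n(q)-\partial_qF_n(q')|_{L^2}\le16D^2N|q-q'|_{L^2},
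\]
and the laws of $R$ at $q$ and $q'$ differ by at most $16DN|q-q'|_{L^1}$ in total variation. Thus $F_n$ and the law of $R$ extend to $\cQ_1$, and $\partial_qF_n$ extends to $\cQ_2$, with the same bounds. On $\cQ_2$, the map $\partial_qF_n$ is the Fr\'echet derivative of $F_n$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l.interp} with $\Gamma^{1,2}=N(q'-q)_{\alpha\wedge\alpha'}\cdot R$. By \eqref{e.d1} and~\eqref{e.grad},
\[
F_n(q')-F_n(q)=\int_0^1\big\la q'-q,\ \partial_qF_n(q+r(q'-q))\big\ra_{L^2}\,\dd r,
\]
which gives the first bound. For the second, take $g=\pi_{\alpha\wedge\alpha'}\cdot R$ in~\eqref{e.d2}, with $\pi$ a $K$-step function, and use the Cauchy--Schwarz inequality and the uniformity of $\alpha\wedge\alpha'$. For the third, take $g=g(R)$. By density, the last display holds on $\cQ_2$, and Fr\'echet differentiability follows.
\end{proof}

Taking $\xi=0$ and $n=e_s$, we see that $\psi_\lambda$ and $\partial_q\psi_\lambda$ are Lipschitz on $\cQ_2$. Also, every pointwise limit of the $F_n$ is Lipschitz for the $L^1$ norm.

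\section{Concentration of the overlap}\label{s.conc}

The goal of this section is Proposition~\ref{p.conc}. Let $\cO_K$ be the set of $K$-step paths whose increments $q_j-q_{j-1}$, $0\le j<K$, are all positive definite. It is open in the finite-dimensional space of symmetric $K$-step functions, which we equip with the $L^2$ inner product.

\subsection{Integration by parts}

Fix $q\in\cO_K$. On one branch we take $\omega_0=(H_n,z_0)$, $\omega_j=z_j$ for $0<j<K$, and $\omega_K=\sigma$. Then
\begin{equation}\label{e.XK}
X_K=\sqrt2H_n(\sigma)-N\xi(R(\sigma,\sigma))+\sum_{j=0}^{K-1}\Big(A_jz_j\cdot\sigma-\tfrac12|A_j^\T\sigma|^2\Big).
\end{equation}
Set $h_K=0$. For $0\le j<K$ and $a\in\cM$, define
\begin{gather*}
h_j=A_j^{-1}z_j-\sigma,\qquad w_j=K(h_{j+1}-h_j),\\
Y_j=Y_j(a)=N^{-1}(a^\T\sigma)\cdot m_j,\qquad W_j=W_j(a)=N^{-1}(a^\T\sigma)\cdot w_j.
\end{gather*}
Variances and covariances of these variables are taken under $\bP$.

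\begin{lemma}[Covariance identities]\label{l.ibp}
For $a\in\cM$ and distinct $j,k\in\{0,\dots,K-1\}$,
\begin{gather}
\bE W_j=\bE Y_j=a\cdot(\partial_qF_n(q))_j,\label{e.mean}\\
\Cov(Y_k,Y_j)=\Cov(Y_k,W_j),\label{e.off}\\
\Var(a\cdot R\mid\alpha\wedge\alpha'=j)\le2\Var(Y_j)-\Cov(Y_j,W_j),\label{e.diag}
\end{gather}
where the conditional variance is taken under $\E\la\cdot\ra$.
\end{lemma}

\begin{proof}
Use the partial sums $y_j=\sum_{i\le j}A_iz_i$ as coordinates in place of the $z_j$. For $j<K$, the variable $X_j$ is a smooth function of $y_j$ that otherwise depends only on $H_n$. Shifting $y_j$ by $\eps v$ has the same effect on it as adding $\eps v\cdot\sigma$ to $X_K$. By Lemma~\ref{l.var}, its first two derivatives are bounded, and
\begin{equation}\label{e.Xj}
\nabla X_j=m_j,\qquad v\cdot(\nabla^2X_j)v\ge K^{-1}\bE_j\big(v\cdot(\sigma-m_j)\big)^2\quad\text{for each fixed }v\in\R^{D\times N}.
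\end{equation}
In particular, $m_j$ depends only on $H_n$ and $y_j$.

By~\eqref{e.density}, the Lebesgue density of $(y_0,\dots,y_{K-1})$ under $\bP$, given $H_n$ and $\sigma$, is proportional to
\[
\exp\Big(y_{K-1}\cdot\sigma-\frac1K\sum_{i=0}^{K-1}X_i(y_i)-\frac12\sum_{i=0}^{K-1}|A_i^{-1}(y_i-y_{i-1})|^2\Big),\qquad y_{-1}=0.
\]
It has Gaussian decay, and the gradient of its logarithm in $y_j$ is $(w_j-m_j)/K$. Integrate by parts in $y_j$ along $v=a^\T\sigma$, which is fixed under the conditioning. For $\phi\in\{1,Y_0,\dots,Y_{K-1}\}$, we obtain
\[
\bE[\phi\,(Y_j-W_j)]=\frac KN\,\bE[v\cdot\nabla_{y_j}\phi].
\]
The choice $\phi=1$ and~\eqref{e.grad} give~\eqref{e.mean}. The choice $\phi=Y_k$ gives~\eqref{e.off}, because $Y_k$ does not depend on $y_j$.

Finally, take $\phi=Y_j$. Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\cF_j$, and note that $v\cdot\sigma'=Na\cdot R(\sigma,\sigma')$. By~\eqref{e.Xj},
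\[
\Var(Y_j)-\Cov(Y_j,W_j)=\frac K{N^2}\,\bE[v\cdot(\nabla^2X_j)v]\ge\bE\big(a\cdot R(\sigma,\sigma')-Y_j\big)^2.
\]
Since $Y_j$ is the conditional mean of $a\cdot R(\sigma,\sigma')$ given $\cF_j$ and $\sigma$, the right side equals $\Var(a\cdot R(\sigma,\sigma'))-\Var(Y_j)$. Lemma~\ref{l.replicas} now gives~\eqref{e.diag}.
\end{proof}

\subsection{Varying the path}

The variables $W_j$ appear when we vary $q$. Let $\pi$ be a $K$-step function, not necessarily symmetric, and put
\[
b_j=\pi_j-\pi_{j-1},\qquad B=\sum_{j=0}^{K-1}|b_jA_j^{-1}|^2,\qquad W(\pi)=\frac1K\sum_{j=0}^{K-1}W_j(\pi_j).
\]
For $\eps\in\R$, replace each $A_j$ in~\eqref{e.XK} by $A_j^\eps=A_j+\eps b_jA_j^{-1}$, and let $X_0(\eps)$ be the outcome of the recursion. Then $\E X_0(\eps)=-NF_n(q^\eps)$, where $q^\eps$ is the $K$-step path with increments
\[
\tfrac12A_j^\eps(A_j^\eps)^\T=q_j-q_{j-1}+\tfrac\eps2(b_j+b_j^\T)+\tfrac{\eps^2}2b_jA_j^{-2}b_j^\T .
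\]
In particular,
\begin{equation}\label{e.qeps}
\big|q^\eps-q-\tfrac\eps2(\pi+\pi^\T)\big|_{L^\infty}\le B\eps^2 .
\end{equation}

\begin{lemma}[Semi-concavity]\label{l.semi}
For every $\eps\in\R$,
\begin{gather}
X_0(\eps)-X_0\ge K\log\bE_0\exp\big(-\eps NW(\pi)/K\big)-DBN\eps^2,\label{e.exp}\\
F_n(q^\eps)\le F_n(q)+\eps\la\pi,\partial_qF_n(q)\ra_{L^2}+DB\eps^2.\label{e.semi}
\end{gather}
\end{lemma}

\begin{proof}
The replacement adds to $X_K$ the quantity
\[
\eps\sum_j(b_j^\T\sigma)\cdot h_j-\frac{\eps^2}2\sum_j|A_j^{-1}b_j^\T\sigma|^2 .
\]
By summation by parts, the first sum equals $-NW(\pi)$. The second sum is at most $DBN$. So \eqref{e.exp} follows from~\eqref{e.jensen}. For~\eqref{e.semi}, apply Jensen's inequality in~\eqref{e.exp}, take expectations, and use~\eqref{e.mean}.
\end{proof}

\begin{lemma}[Concentration of $W$]\label{l.W}
Suppose that $F_n\to f$ on step paths along a sequence with $N\to\infty$, and that $f|_{\cO_K}$ is differentiable at $q\in\cO_K$ with gradient $p$. Then $\bE|W(\pi)-\la\pi,p\ra_{L^2}|\to0$ for every $K$-step function $\pi$.
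\end{lemma}

\begin{proof}
Write $\ell=\la\pi,p\ra_{L^2}$ and let $\eps>0$. By Jensen's inequality, the bound $e^{|x|}\le e^x+e^{-x}$, and~\eqref{e.exp},
\begin{align*}
\eps\,\bE_0|W(\pi)-\ell|&\le\frac KN\log\sum_\pm\bE_0\exp\big(\mp\eps N(W(\pi)-\ell)/K\big)\\
&\le\frac{K\log2}N+\max_\pm\Big\{\frac{X_0(\pm\eps)-X_0}N\pm\eps\ell\Big\}+DB\eps^2.
\end{align*}
As a function of the level-zero field $\sigma\mapsto\sqrt2H_n(\sigma)+A_0^\eps z_0\cdot\sigma$, the variable $X_0(\eps)$ is $1$-Lipschitz for the uniform norm. This field has variance $O(N)$ uniformly in $\sigma$, so the Gaussian Poincar\'e inequality gives $\Var X_0(\eps)=O(N)$. The same holds at $-\eps$ and at $0$. Therefore
\[
\eps\limsup\bE|W(\pi)-\ell|\le\max_\pm\big\{f(q)-f(q^{\pm\eps})\pm\eps\ell\big\}+DB\eps^2 .
\]
By~\eqref{e.qeps}, the differentiability of $f$, and the symmetry of $p$, the right side is $o(\eps)$ as $\eps\downarrow0$.
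\end{proof}

\subsection{Consequences}

We now combine the two preceding subsections.

\begin{proposition}[Concentration of the overlap]\label{p.conc}
Under the assumptions of Lemma~\ref{l.W}, we have $\partial_qF_n(q)\to p$. In particular, $p$ is a path bounded by $D$. Moreover,
\[
\limsup\E\big\la|R-p_{\alpha\wedge\alpha'}|^2\big\ra\le 2D^4/K .
\]
\end{proposition}

\begin{proof}
Fix $a\in\cM$ with $|a|=1$. Lemma~\ref{l.W} with $\pi=Ka\mathbf 1_{[j/K,(j+1)/K)}$ gives $\bE|W_j-a\cdot p_j|\to0$. By~\eqref{e.mean}, this proves the first claim. Since $|Y_k|\le D$, it also shows that $\Cov(Y_k,W_j)\to0$ for all $j$ and $k$.

By~\eqref{e.off}, we then have $\Var(Y_j)+\Var(Y_{j+1})=\Var(Y_{j+1}-Y_j)+o(1)$. Summing over $j$ and using the orthogonality of martingale increments,
\[
\sum_{j=0}^{K-1}\Var(Y_j)\le\sum_{j=0}^{K-2}\bE(Y_{j+1}-Y_j)^2+o(1)\le\frac DN\sum_{j=0}^{K-2}\bE|m_{j+1}-m_j|^2+o(1)\le D^2+o(1).
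\]
Hence~\eqref{e.diag} yields $\sum_j\Var(a\cdot R\mid\alpha\wedge\alpha'=j)\le2D^2+o(1)$. Divide by $K$ and sum over an orthonormal basis of $\cM$, which has at most $D^2$ elements. The result follows because $\alpha\wedge\alpha'$ is uniform and the conditional means~\eqref{e.grad} converge to the $p_j$.
\end{proof}

The next lemma is needed only for Theorems~\ref{t.id} and~\ref{t.overlap}.

\begin{lemma}[Convergence of derivatives]\label{l.der}
Suppose that $F_{n^k}\to f$ pointwise on $\cQ_2$ as $k\to\infty$, and that $f$ is Gateaux differentiable at a uniformly increasing $q\in\cQ_2$. Let $K_k\to\infty$, and let $q^k$ be $K_k$-step paths such that $q^k-\bar q^{K_k}\in\cQ$ and $q^k\to q$ in $L^1$. Then $\partial_qF_{n^k}(q^k)\to\partial_qf(q)$ in $L^2$.
\end{lemma}

\begin{proof}
By compactness, it suffices to identify an arbitrary $L^2$ limit point $p$. Let $c$ be the constant of uniform increase of $q$. Let $\pi:[0,1)\to\cM$ be symmetric and $1$-Lipschitz with $\pi(0)=0$, so that $q+\eps\pi\in\cQ_2$ for $|\eps|\le c$.

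Write $K=K_k$, and apply~\eqref{e.semi} at $q^k$ to the step function with values $\pi(j/K)$. The increments of $q^k$ are at least $\frac c{2K}\mathrm{Id}$ and $|b_j|\le1/K$, so $B\le1/c$. Letting $k\to\infty$, and using~\eqref{e.qeps} and the Lipschitz bound on $F_n$, we get
\[
f(q+\eps\pi)\le f(q)+\eps\la\pi,p\ra_{L^2}+2D\eps^2/c\qquad\text{for }|\eps|\le c.
\]
Both signs of $\eps$ are allowed, so $\la\pi,\partial_qf(q)\ra_{L^2}=\la\pi,p\ra_{L^2}$. Such $\pi$ span a dense subspace of the symmetric functions in $L^2$, and hence $p=\partial_qf(q)$.
\end{proof}

\section{Cavity computation and proofs of the main results}\label{s.cavity}

We first show that one spin can be detached at a cost controlled by the fluctuations of the overlap. This produces approximate critical points at step paths, and the theorems follow as $K\to\infty$.

\subsection{Cavity computation}

\begin{lemma}[Removing one spin]\label{l.cavity}
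Let $q$ and $p$ be $K$-step paths with $|p|_{L^\infty}\le D$, and let $N\ge2$. Put $q'=q+\nabla\xi(p)$ and $\eta=\E\la|R-p_{\alpha\wedge\alpha'}|\ra+1/N$, where the Gibbs measure is that of $F_n(q)$. Then, for every $s$ with $n_s\ge1$,
\begin{equation}\label{e.cav1}
\Big|NF_n(q)-(N-1)F_{n-e_s}(q)-\psi_s(q')+\int_0^1\theta(p)\Big|\le C\eta .
\end{equation}
Moreover,
\begin{equation}\label{e.cav2}
\big|\partial_qF_n(q)-\partial_q\psi_{n/N}(q')\big|_{L^1}\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ be a column of $\sigma$ of species $s$, and let $\tilde R=R+(R-\tau\tau'^\T)/(N-1)$ be the overlap of the other $N-1$ columns. With reference measure $P_n$, consider the kernels
\begin{align*}
\kc_j&=\big[N\xi(R)+Nq_j\cdot R\big]+\theta(p_j),\\
\kc'_j&=\big[(N-1)\xi(\tilde R)+(N-1)q_j\cdot\tilde R\big]+q'_j\cdot\tau\tau'^\T .
\end{align*}
By~\eqref{e.mono}, each defines a product of two systems. The second factor of $\kc$ lives on a single point, and interpolating from the zero kernel in~\eqref{e.d1} shows that its value of $\Phi$ is $\int_0^1\theta(p)$. Corollary~\ref{c.prod} gives
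\[
\Phi(\kc)=NF_n(q)+\int_0^1\theta(p),\qquad\Phi(\kc')=(N-1)F_{n-e_s}(q)+\psi_s(q').
\]
By Taylor's formula, $(N-1)\xi(\tilde R)=N\xi(R)+\theta(R)-\nabla\xi(R)\cdot\tau\tau'^\T+O(1/N)$. The terms containing $q$ cancel in $\kc'-\kc$, and we are left with
\[
\kc'_j-\kc_j=\theta(R)-\theta(p_j)-\big(\nabla\xi(R)-\nabla\xi(p_j)\big)\cdot\tau\tau'^\T+O(1/N).
\]
Thus $|\kc_j'-\kc_j|\le C(|R-p_j|+1/N)$, which is bounded by a constant. So \eqref{e.stab} holds with $\gamma\le C\eta$, and its first inequality is~\eqref{e.cav1}.

In the second inequality of~\eqref{e.stab}, take $g=\pi_{\alpha\wedge\alpha'}\cdot\tau\tau'^\T$ for a $K$-step function $\pi$ with $|\pi|_{L^\infty}\le1$. By Corollary~\ref{c.prod}, and by~\eqref{e.grad} for $\psi_s$, it reads
\[
\big|\E\la\pi_{\alpha\wedge\alpha'}\cdot\tau\tau'^\T\ra-\la\pi,\partial_q\psi_s(q')\ra_{L^2}\big|\le C\eta .
\]
Average this over all $N$ columns $\tau$ and take the supremum over $\pi$ to obtain~\eqref{e.cav2}.
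\end{proof}

\begin{corollary}[Changing the sequence]\label{c.seq}
If $F_n\to f$ on step paths along one full sequence with proportions $\lambda$, then the same holds along every such sequence.
\end{corollary}

\begin{proof}
Fix a step path $q$. By~\eqref{e.cav1} with $p=0$, adding one spin changes $NF_n(q)$ by at most a constant $C_q$ independent of $n$. Let $n$ and $n'$ have the same total $N$. Passing through their coordinatewise maximum, we get $|F_n(q)-F_{n'}(q)|\le C_q\sum_s|n_s-n'_s|/N$.
\end{proof}

\subsection{Critical points}

\begin{proposition}[Approximate critical points]\label{p.approx}
Suppose that $F_n\to f$ on step paths along a sequence with proportions $\lambda$, and that $f|_{\cO_K}$ is differentiable at $q\in\cO_K$ with gradient $p$. Then, with $q'=q+\nabla\xi(p)$,
\begin{equation}\label{e.ap1}
|p-\partial_q\psi_\lambda(q')|_{L^1}\le CK^{-1/2}.
\end{equation}
If the sequence is full, then also
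\begin{equation}\label{e.ap2}
\Big|f(q)-\psi_\lambda(q')+\int_0^1\theta(p)\Big|\le CK^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{p.conc}, Lemma~\ref{l.cavity} applies to $p$ with $\limsup\eta\le CK^{-1/2}$. Passing to the limit in~\eqref{e.cav2} gives~\eqref{e.ap1}.

Now assume that the sequence is full. Choose species $s_1,s_2,\dots$ with limiting frequencies $\lambda$; such a choice exists by the law of large numbers. By Corollary~\ref{c.seq}, we may take the sequence of sizes to be $e_{s_1}+\dots+e_{s_N}$, $N\ge1$. Apply~\eqref{e.cav1} to its $i$-th term with $s=s_i$, and sum over $2\le i\le N$. The free energies telescope. Dividing by $N$ and letting $N\to\infty$ gives~\eqref{e.ap2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.rep}]
Let $q\in\cQ_2$. For each $K$, the Lipschitz function $f|_{\cO_K}$ is differentiable almost everywhere, by Rademacher's theorem. Choose a differentiability point $q^K$ in the open set $\bar q^K+\cO_K$ with $|q^K-\bar q^K|_{L^2}<1/K$, and let $p^K$ be the gradient there. Then $q^K\to q$ in $L^2$.

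The $p^K$ are paths bounded by $D$, so along a subsequence they converge in $L^2$ to some $p\in\cQ_\infty$. Along it, $q^K+\nabla\xi(p^K)$ converges in $L^2$ to $q'=q+\nabla\xi(p)$, which belongs to $\cQ_2$ by~\eqref{e.mono}. Since $f$, $\psi_\lambda$ and $\partial_q\psi_\lambda$ are continuous, \eqref{e.ap1} and~\eqref{e.ap2} give in the limit
\[
p=\partial_q\psi_\lambda(q')\qquad\text{and}\qquad f(q)=\psi_\lambda(q')-\int_0^1\theta(p).
\]
In view of~\eqref{e.J}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.id}]
Keep the notation of the previous proof. By Proposition~\ref{p.conc}, we can choose sizes $n^K$ from the given sequence, with totals increasing in $K$, such that at $(n^K,q^K)$
\begin{equation}\label{e.choice}
|\partial_qF_{n^K}(q^K)-p^K|_{L^2}\le1/K\qquad\text{and}\qquad\E\big\la|R-p^K_{\alpha\wedge\alpha'}|^2\big\ra\le C/K.
\end{equation}
Lemma~\ref{l.der} then shows that $p^K\to\partial_qf(q)$ in $L^2$, so $p=\partial_qf(q)$.
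\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.overlap}]
Apply the two preceding proofs to the interaction $t\xi+\hat t|\cdot|^2$. Fullness of the sequence was used only for~\eqref{e.ap2}. We therefore still obtain the equation for $p$, as well as~\eqref{e.choice} with $p^K\to p$ in $L^2$.

Realize the quadratic interaction by an independent Gaussian field $\hat H_n$ with covariance $N|R|^2$, and let $\tilde q$ be a step path. For $|\eps|<1$, changing $\hat t$ to $(1+\eps)^2\hat t$ adds $\eps V-\eps^2\hat tN|R(\sigma,\sigma)|^2$ to the Hamiltonian, where
\[
V=\sqrt{2\hat t}\,\hat H_n(\sigma)-2\hat tN|R(\sigma,\sigma)|^2 .
\]
Gaussian integration by parts gives $\E\la V\ra=-2\hat tN\,\E\la|R|^2\ra$. By Jensen's inequality,
\[
\hat F_n\big((1+\eps)^2\hat t,\tilde q\big)\le\hat F_n(\hat t,\tilde q)+2\eps\hat t\,\E\la|R|^2\ra+\eps^2\hat tD^2 .
\]
Let $N\to\infty$ within the given sequence and $\tilde q\to q$ in $L^1$ simultaneously, in any manner. Since $\hat f(\cdot,q)$ is differentiable at $\hat t$ and $\eps$ may have either sign, $\E\la|R|^2\ra$ converges to $\partial_u\hat f(\hat t,q)$. Along $(n^K,q^K)$, it converges to $|p|^2_{L^2}$ by~\eqref{e.choice}. Hence $\partial_u\hat f(\hat t,q)=|p|_{L^2}^2$.

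Finally, for each $n$ in the sequence, take $\tilde q=\bar q^K$ with $K\ge N+1$ so large that $|\tilde q-q|_{L^1}\le N^{-2}$. By Proposition~\ref{p.reg}, the laws of $R$ at $q$ and at $\tilde q$ differ by $o(1)$ in total variation. By Lemma~\ref{l.der}, the path $\tilde p=\partial_q\hat F_n(\hat t,\tilde q)$ converges to $p$ in $L^2$. At $\tilde q$, formula~\eqref{e.grad} gives
\[
\E\big\la|R-\tilde p_{\alpha\wedge\alpha'}|^2\big\ra=\E\la|R|^2\ra-|\tilde p|^2_{L^2}\longrightarrow0 .
\]
Since $\tilde p_{\alpha\wedge\alpha'}$ has the law of $\tilde p(U)$, the law of $R$ converges to that of $p(U)$.
\end{proof}

\end{document}
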